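# Exact Stability Conditions for Sensor Scheduling Over Packet-Dropping Channels With Imperfect Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scheduler decides which sensors may send their measurements to a remote Kalman filter. Packets can be dropped, and the scheduler learns of the drops through feedback that may be perfect, noisy or absent. This paper determines exactly when some schedule keeps the expected error covariance bounded. The process is any linear Gaussian system that is stabilizable from its noise input. Action and feedback sets are finite, schedules do not depend on measured values, and the channels are memoryless or driven by an irreducible finite Markov state known to the scheduler. The condition is a one-period test on weighted geometric means of the probabilities of missing the unstable modes, and it decides the boundary case. For independent Bernoulli channels it reduces to linear inequalities without feedback, and to one test per mode with perfect acknowledgments. For these channels, feedback is worth at most a factor in the loss exponents equal to the number of unstable eigenvalues, and this factor is attained. Acknowledgments flipped with a fixed positive probability are worth only a factor independent of the dimension.**

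***Index Terms*—Networked state estimation, sensor scheduling, packet drops, imperfect acknowledgments, mean-square stability.**

## I. Introduction

A Kalman filter that loses too many measurements cannot track an unstable process. Sinopoli *et al.* [2] showed that a single channel has a critical arrival probability, and bounded it by a modified algebraic Riccati equation (MARE). Mo and Sinopoli [3] found the critical value for non-degenerate systems. Park and Sahai [4] found it in general, identifying the role of eigenvalues whose quotient is a root of unity. Marelli *et al.* [5] treated general random measurement equations, including several sensors under a given periodic or random schedule, and left only the boundary case undecided.

When communication is limited, the schedule must itself be designed. Yang *et al.* [1] posed the problem of minimizing the average expected error under a transmission budget. They restricted attention to fixed selections and certified stability through a MARE upper bound. Gupta *et al.* [6] bounded the error of randomized selections. Structural properties of optimal schedules were obtained in [7], [8], and imperfect acknowledgments for a single sensor were studied in [11].

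Less is known about when a stabilizing schedule exists. Hmedi *et al.* [9] proved that the stabilizable loss rates are bounded by a critical surface, without a general formula for it. Liu *et al.* [10] gave a necessary and sufficient condition for separate processes, each with its own sensor, when the scheduler knows which packets have arrived.

This paper answers the existence question for a general coupled process and imperfect feedback. Two difficulties arise. Different unstable modes require different sensors and so compete for the channels. In addition, the expected error is dominated by rare runs of drops, during which a scheduler with noisy feedback may not know which mode it is missing. The contributions are the following.

1) For memoryless channels, and for Markov channels with an observed state, we give an explicit necessary and sufficient condition and construct a stabilizing policy (Theorem 1). For a hidden state with positive transition probabilities, we give an exact condition that involves arbitrarily long horizons (Theorem 2).

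2) For independent Bernoulli channels, we obtain the stability regions of offline schedules and of schedules with perfect acknowledgments (Theorem 3). The first decides when the scheduling problem of [1] has a finite value.

3) For the same channels, we give sharp bounds on the value of perfect and noisy feedback (Theorem 4).

Our grouping of eigenvalues comes from [4]. The policy applies Blackwell's approachability principle [12] through exponential weights [13]. The quantity in the condition is a Hellinger transform [14], related to the Chernoff bounds of controlled sensing [15]. It is minimized by a risk-sensitive dynamic program as in [16].

Section II describes the model. Section III proves the general condition, and Section IV applies it to Bernoulli channels. Sections V and VI contain examples and conclusions.

*Notations:* $X'$ and $X^*$ are the transpose and conjugate transpose, and $\rho(X)$ is the spectral radius. Hermitian matrices are compared in the semidefinite order and vectors entrywise. The indicator of an event is $1[\cdot]$, and $\mathbf 1$ is the all-ones vector. The positive multiples of $p$ form $p\mathbb N$. Logarithms are natural, and $0^0=1$.

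## II. Problem Setup

### A. System Model

The process and its $N$ sensors are
$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,\dots,N,$$
where $x_k\in\mathbb R^n$ and the measurements may be vectors. The variables $x_0,w_k,v_k^i$ are independent, zero-mean and Gaussian, with covariances $\Pi\ge0$, $Q\ge0$ and $R_i>0$. We assume throughout that $(A,\sqrt Q)$ is stabilizable. No detectability or diagonalizability is assumed.

### B. Sensor Scheduling

At time $k$ the scheduler takes an action $a_k$ from a finite set $\mathcal A$. In [1], the actions are the sets of sensors whose total cost is within a budget. An action may also specify power levels or a channel assignment.

### C. Channel Model

The network has a state $s_k$ in a finite set $\mathcal S$. An action produces a set $D_k\subseteq\{1,\dots,N\}$ of delivered packets, a feedback symbol $o_k$ from a finite alphabet, and the next state. Given the past and all process and measurement variables, these have the law
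$$\Pr(D_k=D,\ o_k=o,\ s_{k+1}=s')=\kappa(D,o,s'\mid s_k,a_k).$$
We assume *irreducibility*: some strongly connected directed graph on $\mathcal S$ consists of transitions that have positive probability under every action. The channel is *memoryless* if $|\mathcal S|=1$.

A *policy* chooses $a_k$ from $s_0,\dots,s_k$, $o_0,\dots,o_{k-1}$ and a random seed. The seed and $s_0$ are independent of the process and measurement variables. The sequence $\{D_k\}$ is therefore independent of them as well.

### D. Estimation Process

The estimator knows $D_k$ and runs the Kalman filter. Let $C_D$ and $R_D$ be the stacked measurement matrix and the noise covariance of the sensors in $D$. The *a priori* covariance satisfies $P_0=\Pi$ and $P_{k+1}=\Phi_{D_k}(P_k)$, where
$$\Phi_D(X)=AXA'+Q-AXC_D'(C_DXC_D'+R_D)^{-1}C_DXA'.$$
On Hermitian $X\ge0$, this map increases with $X$ and decreases as $D$ grows. Direct substitution gives, for $b\ge0$ and $g\in\mathbb C^n$,
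$$C_Dg=0\ \Longrightarrow\ \Phi_D(X+bgg^*)=\Phi_D(X)+b(Ag)(Ag)^*.\tag{1}$$

### E. Problem Description

A policy is *stabilizing* if
$$J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbf E\operatorname{Tr}P_k<\infty.$$
Using the *a posteriori* covariance, as in [1], gives the same notion.

*Problem 1:* Decide whether a stabilizing policy exists, and construct one when it does.

## III. Sensor Scheduling With General Feedback

### A. Unstable Modes

Call an eigenvalue *unstable* if its modulus is at least one. Let $n_u$ be the number of unstable eigenvalues of $A$, counted with multiplicity. We assume $n_u\ge1$, since otherwise every policy is stabilizing.

Let $p$ be the least positive integer such that $\zeta^p=1$ for every root of unity $\zeta$ that is a quotient of two unstable eigenvalues. Then no quotient of distinct unstable eigenvalues of $A^p$ is a root of unity.

A *mode* is a unit vector $g\in\mathbb C^n$ with $A^pg=\beta_gg$ and $|\beta_g|\ge1$. Its growth rate and the sensors that can see it at step $t$ are
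$$r_g=|\beta_g|^{1/p},\qquad \sigma_{g,t}=\{i:C_iA^tg\ne0\}.$$
The sets $\sigma_{g,t}$ have period $p$ in $t$. The mode is *seen* at step $t$ if $D_t\cap\sigma_{g,t}\neq\emptyset$.

The list $(\beta_g,\sigma_{g,0},\dots,\sigma_{g,p-1})$ takes finitely many values. Let $\mathcal G$ contain one mode for each value, and let $\mathcal P$ be the set of probability vectors on $\mathcal G$. These finitely many modes account for all unstable vectors.

*Lemma 1:* There is a constant $K_0$ with the following property. Suppose $u\in\mathbb R^n$ has a nonzero component in the generalized eigenspace of an eigenvalue of modulus $r\ge1$. Then there is $g\in\mathcal G$ with $r_g=r$ such that at most $K_0$ times $t\ge0$ admit an $i\in\sigma_{g,t}$ with $C_iA^tu=0$.

The proof is in Appendix A.

### B. Main Result

For $0\le\varepsilon\le1$ and $\mu\in\mathcal P$, define
$$m^\varepsilon_{g,t}(o,s'\mid s,a)=r_g^2\sum_D\kappa(D,o,s'\mid s,a)\,\varepsilon^{1[D\cap\sigma_{g,t}\ne\emptyset]},$$
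$$G^\varepsilon_{\mu,t}(o,s'\mid s,a)=\prod_{g\in\mathcal G}m^\varepsilon_{g,t}(o,s'\mid s,a)^{\mu_g}.$$
Thus $m^0_{g,t}$ is the squared growth rate times the probability that $g$ is missed and the scheduler observes $(o,s')$. Positive $\varepsilon$ is needed only in the proofs.

A *rule* is a list $\pi=(\pi_0,\dots,\pi_{p-1})$ of maps $\mathcal S\to\mathcal A$. It defines nonnegative matrices
$$M_t^{\mu,\pi}(s,s')=\sum_oG^0_{\mu,t}(o,s'\mid s,\pi_t(s)).$$

*Theorem 1:* In the model of Section II, a stabilizing policy exists if and only if for every $\mu\in\mathcal P$ there is a rule $\pi$ with
$$\rho\big(M_0^{\mu,\pi}\cdots M_{p-1}^{\mu,\pi}\big)<1.\tag{2}$$
In that case, a deterministic policy that restarts at regular intervals achieves $\sup_k\mathbf E\operatorname{Tr}P_k<\infty$. Such a policy also exists if the symbols $o_k$ arrive with any fixed delay, provided $s_k$ is still known at time $k$.

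For memoryless channels, the condition is
$$\boxed{\ \prod_{t=0}^{p-1}\ \min_{a\in\mathcal A}\ \sum_o\ \prod_{g\in\mathcal G}\Big(r_g^2\Pr\big(D\cap\sigma_{g,t}=\emptyset,\ o\mid a\big)\Big)^{\mu_g}<1\quad\text{for all }\mu\in\mathcal P.\ }\tag{3}$$

*Remark 1:* A point mass $\mu$ tests whether one mode could be tracked if it had the network to itself. The other vectors $\mu$ measure competition between modes that the feedback cannot tell apart. The rule in (2) may depend on $\mu$. The main step of the proof combines these rules into one policy.

### C. Stability Analysis

For a nonnegative function $f$ on $\mathcal S$, let
$$(\mathcal T^\varepsilon_{\mu,t}f)(s)=\min_a\sum_{o,s'}G^\varepsilon_{\mu,t}(o,s'\mid s,a)f(s'),$$
$$H_L^\varepsilon(\mu,s)=(\mathcal T^\varepsilon_{\mu,0}\cdots\mathcal T^\varepsilon_{\mu,L-1}\mathbf 1)(s),\qquad H^\varepsilon_L(\mu)=\max_sH^\varepsilon_L(\mu,s).$$
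The operators are monotone, positively homogeneous and $p$-periodic in $t$. Hence
$$H^\varepsilon_{L+L'}(\mu)\le H^\varepsilon_L(\mu)H^\varepsilon_{L'}(\mu),\qquad L,L'\in p\mathbb N.\tag{4}$$

Consider a deterministic policy run for $L$ steps from state $s$. Its *record* $z=(o_0,s_1,\dots,o_{L-1},s_L)$ determines its actions. Put
$$W_g^\varepsilon(z)=\prod_{t<L}m^\varepsilon_{g,t}(o_t,s_{t+1}\mid s_t,a_t),$$
and let $K_g$ be the number of steps at which $g$ is seen. Summing over the delivered sets gives
$$\sum_zW_g^\varepsilon(z)=r_g^{2L}\,\mathbf E\,\varepsilon^{K_g}.\tag{5}$$
Backward induction gives
$$\min_{\text{policies}}\ \sum_z\prod_gW^\varepsilon_g(z)^{\mu_g}=H^\varepsilon_L(\mu,s).\tag{6}$$
The minimum is attained by a policy that uses only $t$ and $s_t$.

*Lemma 2:* For fixed $\mu$, a rule satisfying (2) exists if and only if $H^0_L(\mu)<1$ for some $L\in p\mathbb N$.

The proof is in Appendix B.

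*Lemma 3:* Suppose that for every $\mu$ some $L\in p\mathbb N$ has $H_L^0(\mu)<1$. For any fixed feedback delay, there are $\varepsilon\in(0,1)$, $\ell\in p\mathbb N$, a constant $c_1$ and a deterministic policy such that
$$r_g^{2L}\,\mathbf E\,\varepsilon^{K_g}\le c_1e^{-B/2}\qquad\text{for }L=B\ell.\tag{7}$$
This holds for every integer $B\ge1$, every initial state and every $g\in\mathcal G$.

*Proof:* For $\varepsilon>0$, the numbers $m^\varepsilon_{g,t}(o,s'\mid s,a)$ are positive for all $g$ or for none. Thus $H_L^\varepsilon$ is continuous on $\mathcal P$. It decreases pointwise to $H^0_L$ as $\varepsilon\downarrow0$. Each $\mu$ therefore has a neighborhood on which some $H_L^\varepsilon$, with $0<\varepsilon<1$, is bounded by a constant below one.

Take a finite subcover, the least of its values of $\varepsilon$, and a large common multiple $\ell$ of its horizons. By (4), we may arrange that $\ell$ exceeds the delay and
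$$H^\varepsilon_\ell(\mu)\le e^{-1}\qquad\text{for all }\mu\in\mathcal P.\tag{8}$$

Divide time into blocks of length $\ell$. Let $X_g^b=\log W_g^\varepsilon$ for the record and actions of block $b$. On records of positive probability, $|X_g^b|\le\Lambda$ for some constant $\Lambda\ge1$. Set $\eta=1/(9\Lambda^2)$ and define probability vectors by
$$\nu^b_g\ \propto\ \exp\Big(\eta\sum_{1\le j<b}X_g^j\Big),\qquad b\ge0.$$
In block $b\ge1$, the policy follows the minimizer of (6) for $\mu=\nu^{b-1}$. This requires only the current state and the feedback from blocks $1,\dots,b-2$.

Hoeffding's lemma gives
$$\log\sum_g\nu_g^be^{\eta X^b_g}\le\eta\langle\nu^b,X^b\rangle+\eta^2\Lambda^2/2.$$
The left sides, summed over $b\le B$, telescope to $\log\big(|\mathcal G|^{-1}\sum_g\exp(\eta\sum_bX_g^b)\big)$. Also $\|\nu^b-\nu^{b-1}\|_1\le e^{2\eta\Lambda}-1\le4\eta\Lambda$. Consequently, for every $g$ and every possible record,
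$$\sum_{b=1}^BX_g^b\le\sum_{b=1}^B\langle\nu^{b-1},X^b\rangle+\frac{\log|\mathcal G|}{\eta}+\frac92\eta\Lambda^2B.$$
The last term equals $B/2$.

Exponentiate and sum over the records. By (5), the left side becomes $r_g^{2L}\mathbf E\varepsilon^{K_g}$. Given the earlier blocks, the sum of $\exp\langle\nu^{b-1},X^b\rangle$ over the records of block $b$ is at most $e^{-1}$, by (6) and (8). Summing from the last block to the first proves (7) with $c_1=|\mathcal G|^{1/\eta}$. ■

For the converse, put $\ell_0=np$. For $k\ge n+j\ell_0$, let $E_g(k,j)$ be the event
$$D_{k-j\ell_0+t}\cap\sigma_{g,t}=\emptyset\qquad\text{for }0\le t<j\ell_0.$$

*Lemma 4:* There is $q>0$ such that, for all $g\in\mathcal G$, all $k\ge n$ and every delivery sequence,
$$\operatorname{Tr}P_k\ge q\sum_{1\le j\le(k-n)/\ell_0}r_g^{2j\ell_0}\,1[E_g(k,j)].$$

The proof is in Appendix C.

*Proof of Theorem 1:* **Sufficiency.** By Lemma 2, Lemma 3 applies. Restart its policy every $L=B\ell$ steps. Consider a frame beginning at time $k$, and define
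$$U=\{u\in\mathbb R^n:C_iA^tu=0\text{ for all }0\le t<L,\ i\in D_{k+t}\}.$$
Let $\Pi_U$ be the orthogonal projection onto $U$, and put $Z=\|A^L\Pi_U\|^2$.

Fix $r_0\in(0,1)$ above the moduli of all stable eigenvalues. Let $r$ be the largest unstable modulus whose generalized eigenspaces carry a nonzero component of some $u\in U$. If there is none, let $r=r_0$. The Jordan form gives $Z\le c_2L^{2n}r^{2L}$, where $c_2$ depends only on $A$ and $r_0$.

If $r\ge1$, apply Lemma 1 to such a $u$. Every delivered packet vanishes on the trajectory of $u$, so the resulting mode has $K_g\le K_0$. In all cases,
$$Z\le c_2L^{2n}\Big(r_0^{2L}+\sum_gr_g^{2L}\varepsilon^{K_g-K_0}\Big).$$
By (7), we can fix $B$ so large that $\mathbf E[Z\mid\text{past}]\le1/2$ in every frame.

Now condition on the deliveries. Stack the measurements received in the frame as $y=Ox_k+\text{noise}$, so that $\ker O=U$. Let $\hat x_k$ be the *a priori* estimate and $O^\dagger$ the pseudoinverse. The estimate
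$$A^L\big(\hat x_k+O^\dagger(y-O\hat x_k)\big)$$
of $x_{k+L}$ has error $A^L\Pi_U(x_k-\hat x_k)$ plus an independent noise term. A frame has finitely many delivery patterns, so this term has second moment at most a constant $c_3$. Optimality of the Kalman filter gives
$$\operatorname{Tr}P_{k+L}\le Z\operatorname{Tr}P_k+c_3.$$
Hence $\mathbf E\operatorname{Tr}P_{k+L}\le\frac12\mathbf E\operatorname{Tr}P_k+c_3$. Within a frame, $P_{t+1}\le AP_tA'+Q$. The expected trace is therefore bounded at all times.

**Necessity.** Suppose that (2) fails for some $\mu$ and every rule. By Lemma 2, for each $j\ge1$ there is a state $s^j$ with $H^0_{j\ell_0}(\mu,s^j)\ge1$.

Take any policy and put $L=j\ell_0$. Condition on the seed and on the history through the state $s_{k-L}$. The remaining policy is deterministic. By (5), the arithmetic–geometric mean inequality and (6),
$$\begin{aligned}\sum_g\mu_gr_g^{2L}\Pr\big(E_g(k,j)\mid\text{history}\big)&=\sum_z\sum_g\mu_gW_g^0(z)\\&\ge\sum_z\prod_gW^0_g(z)^{\mu_g}\ \ge\ H^0_L(\mu,s_{k-L}).\end{aligned}\tag{9}$$
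Averaging Lemma 4 with the weights $\mu_g$ now yields
$$\mathbf E\operatorname{Tr}P_k\ge q\sum_{1\le j\le(k-n)/\ell_0}\Pr(s_{k-j\ell_0}=s^j).$$
By irreducibility, every state is visited in any $|\mathcal S|$ consecutive times with probability bounded away from zero. So for each fixed $j$, the time average of the $j$th probability has lower limit at least some $c_4>0$ independent of $j$. Since arbitrarily many terms contribute, $J=\infty$. ■

### D. Hidden Channel States

Suppose now that the scheduler receives $o_k$ without delay but never observes $s_k$. Assume
$$\kappa(D,o,s'\mid s,a)=\kappa_0(D,o\mid s,a)\Gamma(s,s'),\qquad\Gamma(s,s')>0\text{ for all }s,s',\tag{10}$$
where $\Gamma$ is a stochastic matrix. This includes Gilbert–Elliott channels with positive transition probabilities.

For a deterministic $L$-step policy and $z=(o_0,\dots,o_{L-1})$, define
$$\widehat W^\varepsilon_g(z)=r_g^{2L}\sum_s\mathbf E\big[\varepsilon^{K_g}1[\text{the feedback is }z]\ \big|\ s_0=s\big].$$
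Let $\widehat H^\varepsilon_L(\mu)$ be the minimum of $\sum_z\prod_g\widehat W_g^\varepsilon(z)^{\mu_g}$ over these finitely many policies.

*Theorem 2:* With a hidden state satisfying (10), a stabilizing policy exists if and only if for every $\mu\in\mathcal P$ there is $L\in p\mathbb N$ with $\widehat H^0_L(\mu)<1$.

*Proof:* The sum defining $\widehat W$ dominates the term of each initial state. When policies are run in consecutive blocks, the weight of the whole record is therefore at most the product of the block weights. This gives (4) for $\widehat H$. It also shows that $r_g^{2L}\mathbf E\varepsilon^{K_g}$ is at most the sum of these products over all records.

The proof of Lemma 3 now applies with $\widehat W$ and $\widehat H$, using in each block a policy that attains $\widehat H^\varepsilon_\ell(\nu^{b-1})$. Sufficiency follows from (7) as before.

Conversely, suppose $\widehat H_L^0(\mu)\ge1$ for all $L\in p\mathbb N$. Given the seed and all earlier states and outcomes, each value of $s_{k-L}$ has probability at least $\Gamma_{\min}=\min\Gamma(s,s')$. Under this conditioning, the left side of (9) is at least $\Gamma_{\min}\widehat H^0_L(\mu)$. Lemma 4 gives $\mathbf E\operatorname{Tr}P_k\ge q\Gamma_{\min}\lfloor(k-n)/\ell_0\rfloor$. ■

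## IV. Sensor Scheduling Over Bernoulli Channels

In this section the channel is memoryless and the actions are sets of sensors. Each selected sensor is delivered independently with probability $\lambda_i\in(0,1)$. Define the *loss exponents*
$$\xi_i=-\log(1-\lambda_i),\qquad\xi(a)=\sum_{i\in a}\xi_i.$$

### A. Explicit Stability Regions

Let $\phi_i(g)$ be the fraction of $t\in\{0,\dots,p-1\}$ with $i\in\sigma_{g,t}$. For $\gamma\in[0,1]^N$, consider
$$\sum_i\gamma^i\xi_i\phi_i(g)>2\log r_g\qquad\text{for all }g\in\mathcal G.\tag{11}$$

*Theorem 3:* For Bernoulli channels the following hold.

1) A fixed selection is stabilizing if and only if its indicator vector satisfies (11).

2) Without feedback, a stabilizing policy exists if and only if (11) has a solution in the convex hull of the indicator vectors of $\mathcal A$. A deterministic periodic schedule then suffices.

3) With perfect acknowledgments, $o_k=D_k$, a stabilizing policy exists if and only if
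$$\frac1p\sum_{t=0}^{p-1}\max_{a\in\mathcal A}\xi(a\cap\sigma_{g,t})>2\log r_g\qquad\text{for all }g\in\mathcal G.\tag{12}$$
Condition (12) is necessary under every kind of feedback.

Away from equality, part 1) is a case of [5].

*Proof:* Without feedback, (3) becomes
$$\sum_{t=0}^{p-1}\max_a\sum_g\mu_g\,\xi(a\cap\sigma_{g,t})>2p\sum_g\mu_g\log r_g\qquad\text{for all }\mu\in\mathcal P.\tag{13}$$
By the minimax theorem, this holds exactly when there are $\gamma_0,\dots,\gamma_{p-1}$ in the convex hull with
$$\sum_t\sum_{i\in\sigma_{g,t}}\gamma_t^i\xi_i>2p\log r_g\qquad\text{for every mode }g.$$
Each normalized $A^jg$ is a mode whose sets $\sigma$ are shifted by $j$. Averaging over $j$ gives (11) for $\gamma=p^{-1}\sum_t\gamma_t$. Conversely, one can take every $\gamma_t=\gamma$. A deterministic restarting policy without feedback is periodic. This proves 2), and a single action gives 1).

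For any feedback, (3) at the point masses is (12). With perfect acknowledgments,
$$m^0_{g,t}(D\mid a)=r_g^2\Pr(D\mid a)\,1[D\cap\sigma_{g,t}=\emptyset].$$
If $g$ has the largest growth rate in the support of $\mu$, then $G^0_{\mu,t}\le m^0_{g,t}$. Hence the point masses suffice. ■

*Remark 2:* With $d$ available channels, the convex hull is $\{\gamma\in[0,1]^N:\sum_i\gamma^i\le d\}$, so part 2) is a linear program. If $p=1$ and every unstable eigenspace is one-dimensional, (11) has at most $n_u$ inequalities.

The next result identifies a setting in which the restriction to fixed selections in [1] costs nothing in stability.

*Corollary 1:* Suppose that every pair $(C_i,A)$ is detectable and $p=1$. Under any feedback, a stabilizing policy exists if and only if
$$\rho(A)^2\prod_{i\in a}(1-\lambda_i)<1$$
for some $a\in\mathcal A$. The stabilizing fixed selections are exactly these sets $a$.

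*Proof:* Every sensor sees every mode. Hence (11) for $a$ is the displayed inequality, and (12) says that some $a$ satisfies it. ■

### B. The Value of Feedback

We measure the value of feedback by the improvement of the channels that makes it unnecessary.

Say that the feedback is *per link* if each selected sensor independently returns a symbol with law $F_i^1$ after a delivery and $F_i^0$ after a drop. Let $F_i=\lambda_iF_i^1+(1-\lambda_i)F_i^0$. The posterior drop probability is $\psi_i(o)=(1-\lambda_i)F_i^0(o)/F_i(o)$. Define
$$\tilde\xi_i=-\sum_oF_i(o)\log\psi_i(o)=\xi_i+\mathrm{KL}(F_i\|F_i^0),$$
where KL is the Kullback–Leibler divergence.

*Theorem 4:* Suppose a stabilizing policy exists for Bernoulli channels with some feedback. Then a stabilizing periodic schedule without feedback exists, with the same action set, after either of the following changes.

1) Every $\xi_i$ is replaced by $n_u\xi_i$.

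2) Every $\xi_i$ is replaced by $\tilde\xi_i$, provided the feedback is per link and all $\tilde\xi_i$ are finite.

No smaller factor works in 1) for all systems. For identical links, no smaller exponent works in 2) for all systems.

*Proof:* 1) We derive (13) with exponents $n_u\xi_i$ from (12). Fix $\mu$. For an unstable eigenvalue $\beta$ of $A^p$, let $V_\beta$ be its eigenspace, $d_\beta$ its dimension, and $\mu(\beta)$ the weight of the modes in it. Since $\sum_\beta d_\beta\le n_u$, some $\beta$ with $\mu(\beta)>0$ satisfies
$$\frac{\mu(\beta)}{d_\beta}\log|\beta|\ge\frac p{n_u}\sum_g\mu_g\log r_g.$$

Call $(i,t)$ *light* if the modes $g\in V_\beta$ with $i\in\sigma_{g,t}$ have total weight below $\mu(\beta)/d_\beta$. The matrices $C_iA^t$ of the light pairs have a common null vector in $V_\beta$. Otherwise at most $d_\beta$ of them would together see every mode in $V_\beta$, and these modes would have total weight below $\mu(\beta)$.

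Let $g_0$ be such a null vector of unit length. No pair $(i,t)$ with $i\in\sigma_{g_0,t}$ is light. By (12), the left side of (13) is therefore at least
$$\frac{\mu(\beta)}{d_\beta}\sum_t\max_a\xi(a\cap\sigma_{g_0,t})>\frac{2\mu(\beta)}{d_\beta}\log|\beta|\ge\frac{2p}{n_u}\sum_g\mu_g\log r_g.$$
Multiplying by $n_u$ proves 1).

2) With per-link feedback,
$$m^0_{g,t}(o\mid a)=r_g^2\prod_{i\in a}F_i(o^i)\prod_{i\in a\cap\sigma_{g,t}}\psi_i(o^i).$$
Jensen's inequality for the law $\prod_{i\in a}F_i$ gives
$$\sum_oG^0_{\mu,t}(o\mid a)\ge\exp\sum_g\mu_g\big(2\log r_g-\tilde\xi(a\cap\sigma_{g,t})\big).$$
Thus (3) implies (13) with exponents $\tilde\xi_i$.

The first example of Section V proves both sharpness claims. ■

*Remark 3:* Suppose each acknowledgment bit is flipped with probability $\delta\in(0,1/2]$. Convexity of the divergence and $\lambda_i\le\xi_i$ give
$$\tilde\xi_i\le\Big(1+(1-2\delta)\log\frac{1-\delta}{\delta}\Big)\xi_i.$$
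This factor does not depend on the process or the number of sensors.

## V. Examples

In the first example, $A=\alpha I_n$ with $\alpha>1$, $Q=I$, and sensor $i$ measures coordinate $i$. One sensor transmits at a time. The links are identical, with arrival probability $\lambda$ and per-link feedback.

Moving the weight of a mode to a coordinate vector in its support can only increase the left side of (3). We may therefore take $\mu$ on the coordinate vectors. Selecting sensor $i$ gives $\alpha^2\mathbf E[\psi(o)^{\mu_i}]$, which is nonincreasing in $\mu_i$. The worst $\mu$ is uniform, so the exact condition is
$$\alpha^2\,\mathbf E\big[\Pr(\text{drop}\mid o)^{1/n}\big]<1.\tag{14}$$

Perfect acknowledgments require $\xi>2\log\alpha$, whereas no feedback requires $\xi>2n\log\alpha$. This proves sharpness in Theorem 4, part 1). When $\tilde\xi$ is finite, $-n\log\mathbf E[\psi^{1/n}]\to\tilde\xi$ as $n\to\infty$. Given $0<\xi'<\tilde\xi$, we can thus choose $n$ and $\alpha$ so that (14) holds and $\xi'\le2n\log\alpha$. This proves sharpness in part 2).

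For $\lambda=0.5$, (14) gives the following critical values of $\alpha$.

| Feedback | $n=2$ | $n=10$ | $n=100$ |
|---|---|---|---|
| Perfect | 1.414 | 1.414 | 1.414 |
| Erased with probability 0.1 | 1.386 | 1.357 | 1.349 |
| Flipped with probability 0.01 | 1.351 | 1.108 | 1.011 |
| None | 1.189 | 1.035 | 1.003 |

Erased acknowledgments do little harm here. Rare false ones remove most of the benefit of feedback when there are many modes.

In the second example, $A=\operatorname{diag}(\alpha,-\alpha)$ with $\alpha>1$, $Q=I$, $C_1=[1,\ 1]$ and $C_2=[1,\ -1]$. There is one channel, with arrival probability $\lambda$. Each sensor alone makes the system observable, but $p=2$. The modes proportional to $(1,\pm1)'$ are visible to the two sensors in alternation. By Theorem 3, fixed and offline schedules need $\alpha^4(1-\lambda)<1$, while perfect acknowledgments need only $\alpha^2(1-\lambda)<1$. The assumption $p=1$ in Corollary 1 therefore cannot be dropped.

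The third example uses the packet-dropping data of [1, Sec. V]. The only unstable eigenvalue is about $1.296$, and all ten sensors see it. By Corollary 1, a selection is stabilizing exactly when its drop probabilities have product below $\rho(A)^{-2}\approx0.595$. The three worst channels give $0.602$, and the four worst give $0.470$. The divergence reported in [1] for the averaged MARE bound with at most three channels thus also occurs for the true expected error.

## VI. Conclusion

This paper gave an exact condition for the existence of a stabilizing sensor schedule under finite, possibly noisy feedback. The condition is explicit for memoryless channels and for irreducible Markov channels with an observed state. For Bernoulli channels it yields the offline and acknowledgment-based stability regions and sharp bounds on the value of feedback.

The results concern finiteness of the cost. The constructed policy need not minimize $J$, and the restart interval supplied by the proof can be very long. Quantitative cost bounds, and feedback that is coded across time, remain to be studied.

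## Appendix

We use the following theorem of Schmidt [17].

*Lemma 5:* For every $n$ there is a number $S(n)$ with this property. Let $f(j)=\sum_lq_l(j)\omega_l^j$ be a nonempty sum with nonzero complex polynomials $q_l$ and nonzero complex numbers $\omega_l$. Suppose $\sum_l(1+\deg q_l)\le n$ and no quotient $\omega_l/\omega_{l'}$ with $l\ne l'$ is a root of unity. Then $f$ has at most $S(n)$ integer zeros.

### A. Proof of Lemma 1

Choose $p'\in p\mathbb N$ so that no quotient of distinct nonzero eigenvalues of $Y=A^{p'}$ is a root of unity. Decompose $u=\sum_\omega u_\omega$ along the generalized eigenspaces of $Y$. Some $\omega$ with $|\omega|=r^{p'}$ has $u_\omega\ne0$. Let $h$ be the largest integer for which $g=(Y-\omega I)^hu_\omega$ is nonzero.

The kernel of $Y-\omega I$ is the sum of the spaces $\ker(A^p-\beta I)$ over $\beta^{p'/p}=\omega$. By the choice of $p$, only one of these is nonzero. Hence $g$, after normalization, is a mode with growth rate $r$.

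Fix $0\le t_0<p'$ and $i\in\sigma_{g,t_0}$. Choose a row $c$ of $C_i$ with $cA^{t_0}g\ne0$. For $j\ge n$,
$$cA^{t_0+jp'}u=\sum_{\omega'\ne0}\sum_{l=0}^{n-1}\binom jl(\omega')^{j-l}\,cA^{t_0}(Y-\omega'I)^lu_{\omega'}.$$
The polynomial multiplying $\omega^j$ has degree exactly $h$, so it is nonzero. By Lemma 5, at most $n+S(n)$ values $j\ge0$ have $C_iA^{t_0+jp'}u=0$.

Summing over $i$ and $t_0$ gives $K_0=Np'(n+S(n))$. Finally, replace $g$ by its representative in $\mathcal G$. ■

### B. Proof of Lemma 2

If $\pi$ satisfies (2), then
$$H^0_{jp}(\mu,\cdot)\le(M^{\mu,\pi}_0\cdots M^{\mu,\pi}_{p-1})^j\mathbf 1\to0.$$

Conversely, suppose $H^0_{jp}(\mu)<1$. Choose $\varepsilon>0$ and $\theta\in(0,1)$ with $H_{jp}^\varepsilon(\mu)\le\theta^j$. The operator $\mathcal U=\mathcal T^\varepsilon_{\mu,0}\cdots\mathcal T^\varepsilon_{\mu,p-1}$ preserves strict positivity, so
$$f=\min_{0\le i<j}\theta^{-i}\mathcal U^i\mathbf 1$$
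is strictly positive. Monotonicity and $\theta^{-j}\mathcal U^j\mathbf 1\le\mathbf 1$ give
$$\mathcal Uf\le\theta\min_{1\le i\le j}\theta^{-i}\mathcal U^i\mathbf 1\le\theta f.$$
Let $\pi$ consist of the minimizing actions in the evaluation of $\mathcal Uf$. Since $G^0\le G^\varepsilon$, we obtain $M^{\mu,\pi}_0\cdots M^{\mu,\pi}_{p-1}f\le\theta f$. The spectral radius is thus at most $\theta$. ■

### C. Proof of Lemma 4

Let $\underline P$ be the covariance after $n$ steps from zero when every packet is delivered. Since $R_i>0$, a measurement update preserves the range of the covariance. The range of $\underline P$ is therefore the controllable subspace of $(A,\sqrt Q)$.

By stabilizability, $A$ is stable on the quotient by this subspace. Every mode thus lies in its complexification. As $\mathcal G$ is finite, there is $q>0$ with $\underline P\ge qgg^*$ for all $g\in\mathcal G$.

By monotonicity, any run of at least $n$ steps ends with covariance at least $\underline P$. In particular, $P_k\ge qgg^*$ for $k\ge n$.

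Suppose that $P_k\ge bgg^*$ and $D_{k+t}\cap\sigma_{g,t}=\emptyset$ for $0\le t<\ell_0$. Applying (1) to $g,Ag,\dots,A^{\ell_0-1}g$ gives
$$P_{k+\ell_0}\ge\underline P+b(A^{\ell_0}g)(A^{\ell_0}g)^*\ge(q+r_g^{2\ell_0}b)\,gg^*.$$
The events $E_g(k,j)$ decrease in $j$, because $\ell_0\in p\mathbb N$. Iterate the last inequality over the longest run for which $E_g(k,j)$ holds, and take the trace. ■
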